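# No Combinatorial Pivot Rule Is Polynomial on Holt–Klee Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic linear program over a combinatorial $n$-cube orients the cube acyclically, with a unique sink in every face. By a theorem of Holt and Klee, every $d$-face also contains $d$ internally disjoint directed paths from its source to its sink. Gärtner discovered that this condition can speed up the simplex method: on Matoušek's class of orientations, it reduces the expected number of steps of RANDOM-FACET from $\exp(\Omega(\sqrt n))$ to $O(n^2)$. This suggests that the condition might make some pivot rule polynomial on all cubes that satisfy it.

We show that it does not, for *combinatorial* pivot rules. These are the rules that see only the edge directions at the vertices they have visited. They may use randomness, unlimited memory and unlimited computation. For every such rule there is an acyclic unique sink orientation of the $n$-cube, satisfying the Holt–Klee condition in every face, on which the rule takes
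$$n^{\Omega(\log n/\log\log n)}$$
steps with probability $1-o(1)$. For deterministic rules, the bound improves to $2^{\Omega(n^{1/10})}$.

The proof rests on a sufficient condition for the Holt–Klee property that inspects only the neighbors of the source and the sink of each face, and on a large family of orientations designed to meet it. The bounds concern abstract orientations. They make no claim about actual linear programs, or about algorithms that inspect vertices off their path.

## 1 Introduction

This section fixes the terminology, states the two lower bounds, and relates them to earlier work.

**Cube Orientations.** The vertices of the $n$-cube are the vectors $x\in\{0,1\}^n$, and $x^j$ denotes $x$ with coordinate $j$ flipped. We describe an orientation by its *targets* $c(x)\in\{0,1\}^n$: coordinate $j$ is *outgoing* at $x$, meaning $x\to x^j$, if and only if $x_j\ne c_j(x)$. The *out-face* of $x$ consists of the vertices obtained from $x$ by flipping any set of outgoing coordinates. The *in-face* is defined in the same way from the incoming coordinates.

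**Definition 1.1** *An* acyclic unique sink orientation (AUSO) *is an acyclic orientation of the cube in which every nonempty face has exactly one sink.*

These are the orientations induced by abstract objective functions. Every face of an AUSO also has a unique source [6, Corollary 1.7].

**Observation 1.2** *Let $x$ be a vertex of a face of an AUSO, with source $s$ and sink $t$. There are directed paths from $s$ to $x$ and from $x$ to $t$, each of which flips no coordinate twice.*

**Proof.** If $x\neq t$, then $t$ is the sink of the smallest face containing $x$ and $t$. So $x$ has an outgoing edge in that face, and this edge leads closer to $t$. Repeat. The argument for $s$ is symmetric. □

**The Holt–Klee Condition.** Holt and Klee [9] proved that a generic linear function on a $d$-polytope admits $d$ internally disjoint monotone paths from its maximum to its minimum.

**Definition 1.3** *An AUSO is a* Holt–Klee cube *if every face of dimension $d\ge1$ contains $d$ directed paths from its source to its sink, no two of which share an inner vertex.*

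The condition can fail already for $n=3$. Give coordinates 2 and 3 the target 0, and give coordinate 1 the target $x_2\oplus x_3$. Only two edges change $x_1$ from 1 to 0, so there are only two disjoint paths from $111$ to $000$. In dimension three, the condition characterizes the AUSOs that come from linear programs [12]. In high dimensions it does not [3].

Gärtner [6] applied the condition to the orientations on which Matoušek [10] had shown RANDOM-FACET to be slow. He proved that the members of this class that satisfy it are solved in $O(n^2)$ expected steps. He closed by expressing the hope that combinatorial properties of linear programs would lead to better bounds in general. We ask how far the Holt–Klee condition can carry this program.

**Pivot Rules.** We allow any strategy that walks through the cube and bases its decisions on the edge directions it has seen.

**Definition 1.4** *A* combinatorial pivot rule *starts at the vertex $\mathbf 0$. At each vertex $x$ it learns $c(x)$. Unless $x$ is the sink, it then takes a* step *to a different vertex of the out-face of $x$. Its choice may depend in any way on everything it has learned, and on random bits.*

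Simplex steps flip one outgoing coordinate. We also allow several to be flipped at once, as in policy iteration. The definition covers RANDOM-FACET, RANDOM-EDGE, Bland's rule and history-based rules such as Zadeh's, with combinatorial tie-breaking. It does not cover rules that use numerical data or probe vertices without moving to them.

**Results.**

**Theorem 1.5** *For every combinatorial pivot rule, there is an $n$-dimensional Holt–Klee cube on which the rule takes $n^{\Omega(\log n/\log\log n)}$ steps with probability $1-o(1)$.*

**Theorem 1.6** *For every deterministic combinatorial pivot rule, there is an $n$-dimensional Holt–Klee cube on which the rule takes $2^{\Omega(n^{1/10})}$ steps.*

The implied constants do not depend on the rule. By Observation 1.2, a path of length at most $n$ is always available, so the difficulty lies entirely in finding one.

**Earlier Work.** Superpolynomial lower bounds for particular randomized rules were proved on AUSOs in [10, 11, 7]. Friedmann, Hansen and Zwick [5] obtained such bounds on actual linear programs. Classes of deterministic rules are treated in [4]. On the positive side, RANDOM-FACET takes at most $e^{2\sqrt n}$ expected steps on any AUSO [6], and a variant that may jump back needs $e^{\sqrt{(2+o(1))n}}$ queries [8]. Weber and Gärtner [14] and Weber and Widmer [15] studied further how realizability helps within Matoušek's class.

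The closest result is due to Baligács, Disser and Mosis [1]. They show that every randomized algorithm needs $n^{\Omega(\log n)}$ queries to find the sink of a general AUSO, even if it may query arbitrary vertices. Their model is stronger than ours, and their bound is somewhat larger than that of Theorem 1.5, though smaller than that of Theorem 1.6.

Their instances, like those of [13, 11, 2], are built by reorienting faces that have no outgoing edges. This operation does not preserve the Holt–Klee condition: the three-dimensional example above arises from a Holt–Klee cube by reorienting such a facet. We know of no earlier superpolynomial lower bound that holds for all combinatorial pivot rules on Holt–Klee cubes.

**The Construction in Outline.** From [1] we take the idea that a random face of small codimension can be hidden from all vertices with many outgoing edges, so that outdegree can be traded for time, level by level. Hidden faces of this kind go back to [13, 11] and also appear in [2].

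The new difficulty is that the Holt–Klee condition constrains vertices that are far apart. Take any face in which all coordinates but one have constant targets. If the target of the remaining coordinate is 0 at two opposite corners and 1 in between, the condition fails, however large the face is.

To avoid such patterns, we split each hidden condition into two parts. *Tribes* are disjoint from the tribes above and below them in a search tree, and the walker does not notice when it completes one. *Gates* cause the visible changes, and may overlap tribes. Unrelated tribes and gates that overlap are made to disagree in many coordinates.

Section 2 gives the criterion for the Holt–Klee condition. Section 3 defines the orientations, Section 4 verifies the criterion for them, and Section 5 makes them hard.

## 2 A Criterion for the Holt–Klee Condition

Consider a face of an AUSO with source $s$ and sink $t$. Let $\Delta$ be the set of coordinates in which $s$ and $t$ differ.

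**Definition 2.1** *A coordinate $j$ of the face is* active at $s$ *if $c_i(s^j)\ne c_i(s)$ for some $i\in\Delta\setminus\{j\}$. Being* active at $t$ *is defined in the same way. The coordinate is* critical *if it is active at both $s$ and $t$, and* idle *if it is active at neither.*

**Theorem 2.2** *An AUSO is a Holt–Klee cube if the following two conditions hold in every face.*

*(i) All critical coordinates lie in $\Delta$.*

*(ii) If $\mu$ coordinates of $\Delta$ are critical and $\iota$ are idle, then $\mu\le1$ or $\mu\le\iota$.*

**Proof.** Let $F$ be the smallest face containing $s$ and $t$. Its coordinates are those in $\Delta$, its source is $s$, and its sink is $t$.

Let $j\notin\Delta$ be a coordinate of the given face. By (i), $s^j$ is the source or $t^j$ is the sink of the translate $\{x^j: x\in F\}$. Observation 1.2 yields a path from $s$ to $t$ whose inner vertices lie in this translate. Different coordinates $j$ give disjoint translates, so it remains to find $d=|\Delta|$ disjoint paths in $F$.

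We use induction on $d$. The cases $d\le2$ are clear. For $d\geq3$, suppose that the paths do not exist. By Menger's theorem, some set $X\subseteq F\setminus\{s,t\}$ with $|X|\le d-1$ meets all directed paths from $s$ to $t$ in $F$.

We claim that $s^j\in X$ whenever $j\in\Delta$ is not active at $s$. Suppose otherwise. The facet of $F$ containing $s^j$ has source $s^j$ and sink $t$, and these are antipodal. By induction it contains $d-1$ disjoint paths between them. All of these must meet $X$, so $X$ lies in this facet. But then $s$ reaches $t^j$ within the opposite facet, and from there $t$, without meeting $X$. This proves the claim. Symmetrically, $t^j\in X$ whenever $j$ is not active at $t$.

Since $d\ge3$, the vertices $s$ and $t$ have no common neighbor. We have therefore found $d-\mu+\iota$ elements of $X$. This is impossible if $\mu\le\iota$. By (ii), we are left with $\mu=1$ and $\iota=0$, and then $X$ consists of exactly these elements.

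Let $A$ be the set of coordinates of $\Delta$ that are active at $s$ only. If there are none, let $A$ consist of the critical coordinate. Then $\emptyset\ne A\ne\Delta$, all of $A$ is active at $s$, and all of $\Delta\setminus A$ is active at $t$. By Observation 1.2, there is a directed path from $s$ to $t$ that first flips the coordinates of $A$ and then the others, each once. It contains exactly one neighbor of $s$ and one neighbor of $t$, and neither lies in $X$. This is a contradiction. □

## 3 Schedules and Their Orientations

Let $T$ be a binary search tree on the *nodes* $1,\dots,q$. Define $\alpha(p)$ and $\omega(p)$ by requiring that the subtree of $p$ consists of the integers strictly between them. Two nodes are *comparable* if one lies in the subtree of the other.

The numbers $1,\dots,q+1$ also serve as *rounds*. Node $p$ *watches* round $\rho$ if $\alpha(p)<\rho\le p$. It is *current* in round $\rho$ if $p\le\rho\le\omega(p)$.

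Fix an integer $h\ge0$. Suppose that each round $\rho$ has a *center* $u_\rho\in\{0,1\}^n$, and that each node $p$ has a *gate* $H_p\subseteq[n]$ and a family of *tribes* $g\subseteq[n]$. Put $H_{q+1}=\emptyset$. For a tribe $g$ of $p$, write $u_g=u_p$. Define
$$B_p=\{x: x\text{ differs from }u_p\text{ in at most }h\text{ coordinates of }H_p\}.$$
If the node of $g$ watches $\rho$, define
$$W(g,\rho)=\{i\in g:\ u_\rho(i)=u_g(i),\text{ and } i\notin H_b\text{ for all }b\text{ current in }\rho\}.$$
Two pairs $(A,u)$ and $(A',u')$ *clash* if $u$ and $u'$ differ in at least $2h+3$ coordinates of $A\cap A'$.

**Definition 3.1** *These data form a* schedule *if the following conditions hold.*

*(S1) Distinct tribes whose nodes are equal or comparable are disjoint.*

*(S2) For each round $\rho$, the gates and tribes of the nodes current in $\rho$ are pairwise disjoint. If $p$ is current in $\rho$, then $u_\rho=u_p$ on the gate and the tribes of $p$.*

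*(S3) Let $g,g'$ be tribes whose nodes watch the rounds $\rho,\rho'$, respectively.*

- *(a) If $b\ne b'$ and $H_b$ meets $H_{b'}$, then $(H_b,u_b)$ and $(H_{b'},u_{b'})$ clash.*
- *(b) If $g$ meets $H_b$ and $b$ is not current in $\rho$, then $(W(g,\rho),u_g)$ and $(H_b,u_b)$ clash.*
- *(c) If the nodes of $g,g'$ are incomparable, then $(W(g,\rho),u_g)$ and $(W(g',\rho'),u_{g'})$ clash.*

By (S2), we have $W(g,p)=g$ for every tribe $g$ of $p$.

We say that $x$ *completes* a subset of a tribe $g$ if it agrees with $u_g$ on that subset. The target of $x$ is computed by a descent through $T$. The descent maintains a set $\mathcal G$ of *pending* tribes and the union $\Sigma$ of the gates passed so far. Both are initially empty.

**Algorithm 3.2** TARGET$(x)$. Start at the root. At node $p$, do the following.

1. *Release test.* Does $x$ complete some tribe of $p$? If not, add the tribes of $p$ to $\mathcal G$ and go to the left child. If so, continue with step 2; we say that $x$ *reaches the gate* of $p$.
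2. *Tightness tests.* For each $g\in\mathcal G$, in a fixed order: does $x$ complete $g\setminus(\Sigma\cup H_p)$? If any answer is yes, stop after these tests.
3. *Gate test.* Is $x\in B_p$? If not, stop. If so, $x$ *passes* $p$: add $H_p$ to $\Sigma$ and go to the right child.

If the descent stops at $p$, we say that $x$ *waits* at $p$ and put $\rho=p$. Otherwise it leaves the tree between two integers $\rho-1$ and $\rho$. In either case, for each $g\in\mathcal G$ consider the sets
$$V_1=W(g,\rho)\ \subseteq\ V_2=g\setminus(\Sigma\cup H_\rho)\ \subseteq\ V_3=g\setminus\Sigma .$$

4. *Final tests.* For each $g\in\mathcal G$: does $x$ complete $V_2$? Does $x$ complete $V_1$?

Let $V(g,x)$ be the first of $V_1,V_2,V_3$ that $x$ does not complete. Return the vertex $c(x)$ that equals $u_g$ on $V(g,x)$ for each $g\in\mathcal G$, and equals $u_\rho$ elsewhere.

We call the place where the descent ends the *station* of $x$. It determines the final values $\rho(x)$, $\Sigma(x)$ and $\mathcal G(x)$. The node of every pending tribe watches $\rho(x)$. The nodes current in $\rho(x)$ are the following:

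- the node $\rho(x)$ itself, if $\rho(x)\le q$;
- the nodes that $x$ passes;
- if $x$ waits, the nodes $b$ with $\omega(b)=\rho(x)$.

The algorithm is well defined. Pending tribes are disjoint by (S1). Moreover, $x$ never completes $V_3$. Indeed, gates passed before $g$ became pending are disjoint from $g$ by (S2). So $V_3$ is either $g$ itself or the set in a tightness test that was answered no.

The sequence of answers to all tests is the *signature* of $x$. We order signatures lexicographically, with no before yes. The signature determines $c(x)$.

**Lemma 3.3** *The targets of a schedule define an AUSO, and signatures do not decrease along its edges.*

**Proof.** We first show that a test answered yes at $x$ is true on the whole out-face of $x$, and a test answered no is false on the whole in-face of $x$.

Suppose the release test at $p$ is answered yes. Then $p$ is current in $\rho(x)$. By (S1) and (S2), $c(x)$ agrees with $u_p$ on the tribes of $p$. So a completed tribe stays completed on the out-face.

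Every other test about tribes concerns pending tribes. For each $g\in\mathcal G(x)$, the subsets of $g$ that are tested form a chain together with $V(g,x)$. A completed member of the chain is contained in $V(g,x)$, where the target is $u_g$. It therefore stays completed on the out-face. An uncompleted member contains $V(g,x)$. It therefore contains an outgoing coordinate on which $x$ differs from $u_g$, and it stays uncompleted on the in-face.

Finally, suppose that the gate test at $b$ is asked. If $x$ passes $b$, then $H_b\subseteq\Sigma(x)$. If it does not, then $b=\rho(x)$ and all tightness tests at $b$ were answered no, so $V(g,x)\subseteq V_2$ for all pending $g$. In both cases $c(x)$ agrees with $u_b$ on $H_b$, which gives the claim for this test.

Now let $x$ have a smaller signature than $y$. The first test that distinguishes them shows that $y$ is not in the in-face of $x$, and that $x$ is not in the out-face of $y$. If $x$ and $y$ are adjacent, both endpoints therefore direct the edge from $x$ to $y$. Adjacent vertices with equal signatures have equal targets, so they also agree on their edge.

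Along each edge, either the signature increases, or it stays the same and the distance to the target decreases. The orientation is thus acyclic, and every face has a sink. Two sinks of one face lie in each other's in-faces, so they have the same signature and the same target. Both agree with this target on the coordinates of the face, so they coincide. □

## 4 Schedules Give Holt–Klee Cubes

This section proves the following theorem by verifying the criterion of Theorem 2.2.

**Theorem 4.1** *The orientation defined by any schedule is a Holt–Klee cube.*

Fix a face with source $s$ and sink $t$, and put $\rho=\rho(s)$ and $\rho'=\rho(t)$. We use two facts throughout. First, every vertex of the face has a signature between those of $s$ and $t$, by Observation 1.2 and Lemma 3.3. Second, for $i\in\Delta$ we have $c_i(s)=c_i(t)=t_i\ne s_i$.

Suppose the endpoints of an edge $x\to x^j$ have different signatures. The first test that distinguishes them is answered no at $x$ and yes at $x^j$. The change is due to one tribe or gate containing $j$, which we call the *cause* of the edge. The edge moves coordinate $j$ to the center of the node of the cause. If $j$ is active at $s$, then $s\to s^j$ has a cause. If $j$ is active at $t$, then $t^j\to t$ has a cause.

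We say that $t$ is *near* $b$ if $t$ differs from $u_b$ in at most $h+1$ coordinates of $H_b$.

**Lemma 4.2** *Let $j$ be a coordinate of the face.*

*(i) If the cause of $s\to s^j$ is a tribe $g$, then $g\in\mathcal G(s)$, and $j$ is the only coordinate of $V(g,s)$ on which $s$ differs from $u_g$. Moreover, $t$ completes $V(g,s)\setminus\{j\}$, and in particular $W(g,\rho)\setminus\{j\}$.*

*(ii) If the cause of $s\to s^j$ is a gate, then it is $H_\rho$, the vertex $s$ waits at $\rho$, and $t$ is near $\rho$. Also, $t$ is near every node that $s$ passes.*

*(iii) If the cause of $t^j\to t$ is a gate $H_b$, then $t$ passes $b$. If it is a tribe $g$, then either the test in question is a release test and $t$ completes $g$, or $g\in\mathcal G(t)$ and the tested set is $V_1$ or $V_2$ for $t$.*

*(iv) If $t$ reaches the gate of $b$, and $b$ is current in $\rho$, then $s$ passes $b$ or $b=\rho$.*

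*(v) Let $t$ be near $b$, and let $g$ be a tribe that meets $H_b$. Then $t$ differs from $u_g$ in at least two coordinates of $g\cap H_b$. If the node of $g$ watches a round $\sigma$ in which $b$ is not current, then $t$ differs from $u_g$ in at least two coordinates of $W(g,\sigma)$.*

**Proof.** (i) The tested set is not completed by $s$, so it contains $V(g,s)$, and $s^j$ completes it. On $V(g,s)\setminus\{j\}$, the vertex $s$ agrees with its target. These coordinates are therefore not in $\Delta$.

(ii) We saw in the proof of Lemma 3.3 that $c(s)$ agrees with $u_b$ on $H_b$ whenever the gate test at $b$ is asked. So $t$ is at least as close to $u_b$ on $H_b$ as $s$ is. If the gate is the cause, the distance for $s$ is $h+1$.

(iii) This lists the tests that can be answered yes at $t$.

(iv) The only alternative is that $s$ waits at $\omega(b)$. But $t$ turns left at $\omega(b)$, so its signature would be smaller than that of $s$.

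(v) The second statement follows from (S3b), since $2h+3-(h+1)\ge2$. For the first, apply (S3b) with $\sigma$ equal to the node of $g$. By (S2), $b$ is not current in that round. □

**Lemma 4.3** *If $s\to s^j$ and $t^j\to t$ both have causes, then the causes are the same, and $j\in\Delta$.*

**Proof.** Both causes contain $j$. We rule out the four ways in which they could differ.

*Two different gates.* The vertex $t$ is near both nodes, which contradicts (S3a).

*Two different tribes $g$ and $g'$.* By (S1), their nodes are incomparable. The vertex $t$ completes $W(g,\rho)\setminus\{j\}$. It also completes $W(g',\sigma)$, where $\sigma$ is $\rho'$ or the node of $g'$. This contradicts (S3c).

*A tribe $g$ at $s$ and a gate $H_b$ at $t$.* By Lemma 4.2 (i) and (v), $b$ is current in $\rho$. Since $j\in V(g,s)$ is not in $\Sigma(s)$, part (iv) gives $b=\rho$. Thus $V(g,s)$ meets $H_\rho$, so it is $V_3$ and contains $g\cap H_\rho$. Now (i) contradicts the first statement of (v).

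*The gate $H_\rho$ at $s$ and a tribe $g$ at $t$.* The vertex $t$ is near $\rho$, so by (v) it does not complete $g\cap H_\rho$. By (iii), $g\in\mathcal G(t)$ and $t$ completes $W(g,\rho')$. By (v), $\rho$ is current in $\rho'$. Hence $j\notin V_1$, and the tested set is $V_2=g\setminus(\Sigma(t)\cup H_{\rho'})$. As this set contains $j\in H_\rho$, the gate $H_\rho$ is not among those removed. By (S2) it is disjoint from them. So $t$ completes $g\cap H_\rho$ after all, a contradiction.

The causes are therefore equal, and both edges move coordinate $j$ to the same value. Hence $s_j\ne t_j$. □

This proves condition (i) of Theorem 2.2. For condition (ii), call a critical coordinate $j$ *exceptional* in any of the following cases.

- (E1) The first test that distinguishes $t^j$ from $t$ is a release test.
- (E2) The common cause is a gate.
- (E3) The common cause is a tribe, $t$ waits at $\rho'$ while $t^j$ passes $\rho'$, and $s$ also reaches the gate of $\rho'$.

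**Lemma 4.4** *At most one coordinate is exceptional.*

**Proof.** In case (E1), the cause is pending for $s$, so $s$ turns left at a node whose gate $t$ reaches. In case (E2), $t$ passes the node at which $s$ waits. In case (E3), $s$ reaches the gate at which $t$ waits. These three situations exclude each other.

In case (E1), the cause is the only tribe that $t$ completes at the node where the two descents part. In case (E3), it is the only pending tribe whose tightness test at $\rho'$ is answered yes for $t$. In both cases the cause is determined by the face, and it determines $j$ by Lemma 4.2 (i).

In case (E2), the distance to $u_\rho$ on $H_\rho$ is $h+1$ for $s$ and $h$ for $t$. All coordinates of $\Delta\cap H_\rho$ move towards $u_\rho$, so $\Delta\cap H_\rho=\{j\}$. □

**Lemma 4.5** *Let $j$ be critical but not exceptional. Then its cause is a tribe $g\in\mathcal G(s)$, and $g\cap\Delta$ contains two idle coordinates.*

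**Proof.** By Lemmas 4.2 and 4.3, the cause is a tribe $g\in\mathcal G(s)\cap\mathcal G(t)$, and $t$ completes both $W(g,\rho)\setminus\{j\}$ and $W(g,\rho')$. Lemma 4.2 (v) and (S2) give:

$(*)$ If $t$ is near $b$ and $g$ meets $H_b$, then $b$ is current in both $\rho$ and $\rho'$, and $u_\rho=u_{\rho'}$ on $H_b$.

The first test that distinguishes $s$ from $s^j$ is not a release test, since otherwise $s^j$ would have a larger signature than $t$. This leaves two possibilities.

- (A) The vertex $s^j$ has the same station as $s$. Then their targets differ only on $V(g,s^j)\setminus V(g,s)$. Since $j$ is active at $s$, there is a coordinate $l\in\Delta\cap V(g,s^j)$ with $t_l\neq u_g(l)$. In particular, $l\notin\Sigma(s)$.
- (B) The test is a tightness test at a node $b$ that $s$ passes. Then $s^j$ waits at $b$ and completes $g\setminus\Sigma(s)$. Moreover, $g$ meets $H_b$, because the preceding test for $g$ was answered no.

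*Case 1: $t^j$ and $t$ have different stations.* We derive a contradiction.

Here $t$ waits at $\rho'$ while $t^j$ passes $\rho'$. So $t$ completes $V_2$, and $V(g,t)=g\setminus\Sigma(t)$. It follows that $g$ meets $H_{\rho'}$. Also, $t$ is near $\rho'$. By $(*)$, $\rho'$ is current in $\rho$. Since (E3) does not apply, Lemma 4.2 (iv) shows that $\rho=\rho'$ and that $s$ leaves the tree without waiting. Hence $\Sigma(t)\subseteq\Sigma(s)$.

Under (A), we get $l\in V(g,t)$, so $t_l=c_l(t)=u_g(l)$, a contradiction.

Under (B), $t$ does not pass $b$, since its signature is at least that of $s^j$. The nodes $b$, $\rho'$ and those passed by $t$ are thus distinct, and all are current in $\rho$. By (S2), $g\cap H_b$ is contained in the set $V_2$, which $t$ completes. As $t$ is near $b$, this contradicts Lemma 4.2 (v).

*Case 2: $t^j$ and $t$ have the same station.* Since $j$ is active at $t$, there is a coordinate $l'\in\Delta\cap V(g,t)$ other than $j$ with
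$$t_{l'}=u_g(l')\neq u_{\rho'}(l').$$
In particular, $l'\notin\Sigma(t)$. The vertex $s$ differs from $u_g$ at $l'$, so $l'\notin V(g,s)$ by Lemma 4.2 (i). Therefore
$$u_\rho(l')=c_{l'}(s)=t_{l'}\ne u_{\rho'}(l').$$
It follows that $\rho\ne\rho'$ and, by $(*)$:

$(**)$ The coordinate $l'$ lies in no gate $H_b$ such that $t$ is near $b$.

In particular $l'\notin\Sigma(s)$. Since $s^j$ differs from $u_g$ at $l'$, possibility (B) is excluded. So (A) holds and provides $l$.

We have $c_l(t)=t_l\ne u_g(l)$, so $l\notin V(g,t)$. As $t$ completes $V_1$, the set $V(g,t)$ contains $V_2$. Hence $l\in\Sigma(t)\cup H_{\rho'}$.

Suppose that $l\in H_b$ for a node $b$ that $t$ passes. By $(*)$, Lemma 4.2 (iv) and $l\notin\Sigma(s)$, we get $b=\rho$. Then $V(g,s^j)$ meets $H_\rho$, so $s^j$ completes $g\setminus(\Sigma(s)\cup H_\rho)$. This forces $l'\in H_\rho=H_b$, contrary to $(**)$. Consequently,
$$l\in H_{\rho'}\setminus\Sigma(t),\qquad V(g,t)=V_2 .$$

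The coordinates $l$ and $l'$ are distinct, since $t$ agrees with $u_g$ at $l'$ but not at $l$. To show that they are idle, we check that none of their edges at $s$ or $t$ has a cause. By (S1), the only tribe that could be a cause is $g$.

*At $s$.* The tribe $g$ is excluded by Lemma 4.2 (i), because $l,l'\ne j$. If the cause is a gate, then it is $H_\rho$ and $t$ is near $\rho$. For $l'$ this contradicts $(**)$. For $l$, statement $(*)$ makes $\rho$ current in $\rho'$. Then $H_\rho$ and $H_{\rho'}$ are disjoint by (S2), although both contain $l$.

*At $t$.* Gates are excluded, because $l,l'\notin\Sigma(t)$. The only test for $g$ that is answered yes at $t$ is that of $V_1=W(g,\rho')$. This set contains neither $l\in H_{\rho'}$ nor $l'$, at which $u_{\rho'}$ differs from $u_g$. □

**Proof of Theorem 4.1.** By Lemma 4.2 (i), different non-exceptional critical coordinates have different causes. These causes lie in $\mathcal G(s)$, so they are disjoint. Lemmas 4.4 and 4.5 give $\iota\ge2(\mu-1)$. Hence $\mu\le1$ or $\mu\le\iota$. Together with Lemma 4.3, this verifies the hypotheses of Theorem 2.2. □

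## 5 The Lower Bounds

Both lower bounds come from schedules on which the walker is led through all rounds in order. We first describe what the two constructions share. Throughout, $n$ is sufficiently large.

**The Tree.** Given integers $m\ge2$ and $L\ge1$, put $q=m^L-1$. The *level* $\nu(r)\in\{0,\dots,L-1\}$ of a node $r$ is the exponent of the largest power of $m$ dividing $r$. The root of $T$, and recursively of each subtree, is the smallest available node of the largest available level.

Every path in $T$ has at most $(m-1)L$ nodes, and every ancestor $p>r$ of $r$ satisfies $\nu(p)>\nu(r)$. The nodes current in a round lie on one path.

**Labels.** In each round $r\le q$, some coordinates receive a label. This is either the gate label or one of several tribe labels. A coordinate is *frozen* in round $\rho$ if it was labelled in a round $p<\rho$ such that $p$ is current in $\rho$. A frozen coordinate receives no label, and $u_\rho$ agrees with $u_{\rho-1}$ on it.

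The gate $H_r$ consists of the coordinates that receive the gate label in round $r$. Each tribe label defines a tribe of $r$. It consists of the coordinates that receive this label in round $r$ and receive no tribe label in the round of any proper ancestor of $r$. Conditions (S1) and (S2) then hold automatically.

Each instance of (S3) asks for a clash between two objects. Attach the round $b$ to a gate $H_b$, and attach the rounds $p$ and $\rho$ to a set $W(g,\rho)$, where $g$ is a tribe of $p$. Call these rounds *marked*; there are at most four. In (a) and (b), we may assume that neither of the two nodes is current in the round of the other, since otherwise the objects are disjoint by (S2).

The two objects then have no marked round in common, and neither of their nodes is current in a later marked round. In (c) this holds because, if $p<p'$ are incomparable, then $\omega(p)\le\alpha(p')$.

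Call a coordinate *good* for the instance if the following hold.

- It receives the two labels that define the objects.
- It receives no other label in any round that is marked, is current in a marked round, or is an ancestor of a marked round. There are $O(mL)$ such rounds.
- The centers of the marked rounds take one value on it for the first object, and the other value for the second.

A coordinate that meets the first two requirements is unfrozen in all marked rounds. If there are $2h+3$ good coordinates, the required clash holds.

**Walks.** The next lemma says when a walk does not notice anything but the centers.

**Lemma 5.1** *Consider a schedule and a sequence of vertices, divided into nonempty consecutive stretches $S_1,\dots,S_q$ and one final vertex. Suppose that each step from a vertex of $S_r$ flips only coordinates in which that vertex differs from $u_r$. Suppose also that the following hold for every $r$.*

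*(i) No vertex of $S_r$ lies in $B_r$. The vertex following $S_r$ lies in $B_r$ and completes a tribe of $r$.*

*(ii) No vertex of $S_r$ completes $W(g,r)$ for a tribe $g$ of an ancestor $p>r$ of $r$.*

*Then $c(x)=u_r\ne x$ for all $r$ and all $x\in S_r$.*

**Proof.** Let $x\in S_r$, and let $b<r$ be current in $r$. Then $x$ lies in $B_b$ and completes a tribe of $b$. This was true right after $S_b$, and by (S2) no later step up to $x$ destroys it.

By (ii), $x$ completes no tribe of an ancestor $p>r$. Nor does any such tribe give a yes in a tightness test at a node current in $r$. Hence the descent arrives at $r$.

If $x$ completes a tribe of $r$, it waits there by (i). Otherwise it turns left and passes all nodes $b$ with $\omega(b)=r$, because the tribes of $r$ are uncompleted and disjoint from their gates. In both cases $\rho(x)=r$.

For a pending tribe $g$ of a node $p>r$, we have $V(g,x)=W(g,r)$, and on this set $u_g=u_r$. For a tribe of $r$, we have $u_g=u_r$ anyway. Thus $c(x)=u_r$. Finally, $x\ne u_r$ because $x\notin B_r$. □

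In both proofs below, we *simulate* the rule by telling it that the target is $u_r$ during the $r$-th stretch. If the resulting data form a schedule and satisfy Lemma 5.1, then the simulation is the true run of the rule on the orientation of that schedule. This orientation is a Holt–Klee cube by Theorem 4.1, and the run has at least $q$ steps.

**Proof of Theorem 1.5.** Put
$$h=\lceil\ln^2n\rceil,\qquad m=\lfloor n^{1/10}\rfloor,\qquad L=\Big\lfloor\frac{\ln n}{5\ln(128h)}\Big\rfloor,\qquad k_\nu=\frac{n^{2/5}}{(128h)^\nu}.$$
Then $k_\nu\ge n^{1/5}$ for all levels $\nu$. Moreover, $q=n^{\Omega(\log n/\log\log n)}$ and $\ln q=o(h)$.

There are $h$ tribe labels. In a round of level $\nu$, every unfrozen coordinate independently receives a uniformly random center bit and at most one label. Each tribe label has probability $1/(2k_\nu)$, and the gate label has probability $4h/k_\nu$. The center $u_{q+1}$ is chosen in the same way.

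The histories of different coordinates are independent. The probability that a coordinate is labelled in any of $O(mL)$ given rounds is $O(mLh\,n^{-1/5})=o(1)$. So, for each instance of (S3), each coordinate is good with probability $\Omega(n^{-4/5})$. By Chernoff's bound and a union bound over the $O(q^4h^2)$ instances, we obtain a schedule with probability $1-o(1)$.

Fix the random bits of the rule. In the simulation, stretch $r$ ends just before the first vertex that lies in $B_r$. To analyze it, imagine that the rule is told the target $u_r$ until it actually arrives at $u_r$. This longer walk is determined by the labels of the rounds before $r$ and by $u_1,\dots,u_r$. We condition on these data.

For each vertex of the longer walk, consider its set of *wrong* coordinates: those that are unfrozen in round $r$ and differ from $u_r$. These sets decrease to the empty set. The first one has size at least $n/4$, except with probability $e^{-\Omega(n)}$, since few coordinates are frozen and the center bits of the others are fresh. With $\nu=\nu(r)$, let

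- $U_1$ be the last of these sets with size at least $k_\nu$, and $U_2$ the next one;
- $U_3$ be the last of these sets with size greater than $k_\nu/16$, and $U_4$ the next one.

Each of the following statements fails with probability $e^{-\Omega(h)}$.

1. $|U_1\cap H_r|>h$. The expectation of the left side is at least $4h$.
2. $|U_4\cap H_r|\le h$. The expectation of the left side is at most $h/4$.
3. Some tribe label of round $r$ does not occur in $U_2$. The probability that all of them occur is at most $(|U_2|/(2k_\nu))^h\le2^{-h}$.
4. For any given tribe $g$ of an ancestor $p>r$, the set $U_3$ meets $W(g,r)$.

To verify the last statement, take $i\in U_3$. Every node $b<r$ that is current in $p$, or is an ancestor of $p$, is current in $r$. So $i$ has no label from such a node. For $i\in W(g,r)$ it therefore suffices that $i$ avoids labels in $O(mL)$ rounds from $r$ on, receives the label of $g$ in round $p$, and gets $u_p(i)=u_r(i)$. This has probability at least
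$$\frac1{8k_{\nu(p)}}\ge\frac{16h}{k_\nu},$$
independently for different $i$. So statement 4 fails with probability at most $e^{-h}$.

Since $\ln q=o(h)$, with probability $1-o(1)$ all these statements hold for all $r$ and $g$. By statement 1, the stretch $S_r$ is nonempty, and the vertex following it has all its wrong coordinates in $U_2$. By statement 3, that vertex completes a tribe of $r$. By statement 2, all of $U_3$ is wrong at every vertex of $S_r$, so statement 4 gives condition (ii) of Lemma 5.1.

Thus, for every fixing of its random bits, with probability $1-o(1)$ we obtain a schedule on which the rule takes at least $q$ steps. Averaging over the random bits yields one schedule on which this happens with probability $1-o(1)$. □

Against a deterministic rule, we can choose each center nearly opposite to the current vertex. The thresholds $k_\nu$ then need only decrease additively from level to level, which allows many more levels.

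**Proof of Theorem 1.6.** Take $m=2$, $h=0$ and a single tribe label. Let $C$ be a large even integer, let $C'$ be large in terms of $C$, and put $L=\lfloor(n/C')^{1/10}\rfloor$. Define
$$\delta=\frac1{16L},\qquad\beta=\frac1{100L^2},\qquad k=CL^5,\qquad\eta=\frac k{2L},\qquad k_\nu=k-\nu\eta,\qquad\lambda=100L.$$

We build the data during the simulation. Let round $r$ start at the vertex $x$.

- For each unfrozen coordinate, independently put $u_r(i)=x_i$ with probability $\delta$, and $u_r(i)=1-x_i$ otherwise.
- Let the rule move until it first arrives at a vertex $y$ within distance $k_{\nu(r)}$ of $u_r$. This vertex starts round $r+1$.
- Give the gate label to one coordinate that was flipped in the last step. Every other unfrozen coordinate with $y_i=u_r(i)$ independently receives the tribe label with probability $\beta$ and the gate label with probability $\beta$.

The center $u_{q+1}$ is chosen by the first of these rules. The walker always agrees with the center on the frozen coordinates. Condition (i) of Lemma 5.1 holds by construction, provided that the stretch is nonempty.

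We use Chernoff's bound in the following form. Let $S$ be a set determined by the past, and select its elements independently.

- If all selection probabilities are at least $\pi$ and $\pi|S|\ge\lambda$, then at least $\pi|S|/2$ elements are selected.
- If all selection probabilities are at most $\pi$, then at most $2\pi|S|+\lambda$ elements are selected.

Each statement fails with probability at most $e^{-\lambda/8}$. We apply them $O(Lq^4)$ times, and $q<2^L$, so with probability $1-o(1)$ none of the applications fails.

In particular, a round labels at most $4\beta|S|+\lambda+1$ elements of a given set $S$. It follows that at most $n/4$ coordinates are frozen in any round. Each round therefore starts at distance at least $n/2>k$ from its center, and all stretches are nonempty.

*Condition (ii) of Lemma 5.1.* Let $p>r$ be an ancestor of $r$, with tribe $g$, and put $\nu=\nu(r)$. Choose $k_\nu$ coordinates on which the last vertex of $S_r$ differs from $u_r$. They are unfrozen in round $r$, and all vertices of $S_r$ differ from $u_r$ on them. We must show that one of them lies in $W(g,r)$.

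Discard those that are labelled in round $r$, or in a round strictly between $r$ and $p$ that is current in $p$. This removes at most
$$(L+1)(4\beta k+\lambda+1)\le\eta/4$$
coordinates. The remaining set $U$ is unfrozen in round $p$ and avoids all gates current in $r$. Let $x$ be the vertex at which round $p$ starts.

Suppose first that $x$ agrees with $u_r$ on at least $\eta/4$ coordinates of $U$. Then $u_p=x=u_r$ on at least $\delta\eta/8$ of them, and the walker cannot flip these in round $p$.

Otherwise, $x$ differs from $u_r$ on at least $k_\nu-\eta/2$ coordinates of $U$. On all but $2\delta k+\lambda\le\eta/3$ of them, we have $u_p=u_r$. At the end of round $p$, the walker differs from $u_p$ in at most $k_{\nu(p)}\le k_\nu-\eta$ coordinates. So it agrees with $u_p=u_r$ on at least $\eta/6$ coordinates of $U$.

In both cases, at least $\delta\eta/8=CL^3/256$ coordinates of $U$ satisfy $u_p=u_r$ and are eligible for a label in round $p$. For large $C$, at least $\lambda/2$ of them receive the tribe label. None of these has a tribe label from an ancestor of $p$ that is smaller than $p$, since they are unfrozen in round $p$. The probability that all of them receive a tribe label again at larger ancestors of $p$ is at most $(L\beta)^{\lambda/2}$, which is small enough for a union bound over all $r$ and $p$. Any coordinate that does not lies in $W(g,r)$.

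*Condition (S3).* Fix an instance. Go through the rounds in order, and keep the set of coordinates that can still become good. Initially it has $n$ elements, and it shrinks in three ways.

- In each marked round after the first, a specific center bit is required. Wherever the walker stands, each coordinate receives it with probability at least $\delta$. This happens at most three times.
- In each of the two rounds in which a label is required, at most $k+1$ coordinates are ineligible. Each of the others receives the label with probability $\beta$.
- In each of $O(L)$ rounds in which labels are forbidden, we lose at most a fraction $4\beta$ of the set, plus $\lambda+1$ coordinates.

Until the second label is assigned, the set has size $\Omega(n\delta^3\beta)=\Omega(C'L^5)$. For large $C'$ this exceeds $2(k+1)$, so the ineligible coordinates cost only a constant factor. Afterwards the set has size $\Omega(n\delta^3\beta^2)=\Omega(C'L^3)$. At these sizes, the losses of the third kind also cost only a constant factor in total. Hence at least three good coordinates remain.

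With positive probability, then, we obtain a schedule that satisfies Lemma 5.1. On its orientation the rule takes at least $q=2^L-1=2^{\Omega(n^{1/10})}$ steps. □

## 6 Discussion

We have shown that acyclicity, unique sinks and the Holt–Klee condition together do not make any combinatorial pivot rule polynomial on cubes. In particular, all three-dimensional faces of our orientations come from linear programs, by [12]. This local property is the one that makes RANDOM-FACET quadratic on Matoušek's class in [6]. That speed-up therefore depends on the special structure of the class. A polynomial bound for a combinatorial pivot rule on linear programs must use a further property of linear programming.

Several questions remain open here.

First, our proofs use that the walker cannot go back. An algorithm that may query arbitrary vertices can locate the current gate by experiment and then avoid it. We do not know whether the lower bound of [1] for such algorithms extends to Holt–Klee cubes.

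Second, both of our bounds are far from the upper bound $e^{2\sqrt n}$ for RANDOM-FACET. They leave open whether the Holt–Klee condition permits a smaller superpolynomial bound.

Third, we do not know whether our orientations arise from oriented matroid programs, which form the natural next class between Holt–Klee cubes and linear programs.
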